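# Interference Shaping and High-Rate Capacity in a Gaussian Relay Channel with Strictly Causal State and No Relay-to-Source Link

Claude

*Autonomous unpublished manuscript*

*Abstract*—A noisy Gaussian relay channel is considered in which additive i.i.d. Gaussian interference is known strictly causally to the relay alone. The source has a finite-capacity link to the relay, and there is no link in the reverse direction. First, it is shown that the relay can reshape the interference. Up to a rotation and a vanishing error, the sum of its signal and the interference can imitate independent copies of any random vector having at least the entropy of the interference and at most their combined power. This gives, for all parameter values, a multi-letter capacity formula with no causality constraint. Next, the single-letter rate of Li, Simeone and Yener is shown to be the capacity whenever it exceeds the link capacity by at least $\frac12\log_2 18\approx2.085$ bits. The converse uses a dimension-free bound on mutual information in terms of the Fisher information of the noise. Finally, the channel with no link at all is studied. Its capacity is a limit of boundary points of Gaussian Z-interference channels. For a sufficiently weak source in strong noise, shaping beats the Li–Simeone–Yener bound under every choice of distribution.

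## I. INTRODUCTION

A node located near an interferer can measure the interference, but it can act on a measurement only later. If the interference is memoryless, the measurement says nothing about the value that will corrupt the next symbol. Such outdated information does not increase the capacity of a point-to-point channel. Lapidoth and Steinberg [3], [4] found that it can enlarge the capacity region of a multiple access channel; see also [5]. In these works the encoders describe past states to the decoder. The different problem of a helper that knows the interference in advance is studied in, e.g., [7].

Li, Simeone and Yener [1], [2] introduced a relay channel with conferencing links in which only the relay observes the state, and does so strictly causally. They derived an achievable rate based on noisy network coding [6]. For the Gaussian model they proved it optimal in two kinds of situations: certain cases without receiver noise, and the case in which the message link is so large that the state information is useless. With receiver noise, their bounds do not meet in general. We know of no earlier capacity result for the noisy model in which the state information is of use.

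In this work, we study the noisy Gaussian model without the relay-to-source link. There are two main results.

The first describes what outdated state information allows the relay to do. Adding a strictly causal function of the state to the state leaves its entropy unchanged, as is familiar from Gaussian feedback capacity [8]. We show that, for the purpose of communication, entropy and power are the only restrictions on the sum (Propositions 1 and 2).

The second is a converse showing that the rate of [1] is the capacity whenever it exceeds the capacity of the message link by $\frac12\log_218$ bits (Proposition 4). For instance, suppose that there is no message link, and let $P,P_R,P_S,N_0$ be the powers of source, relay, interference and noise. Then the capacity is

$$
\frac12\log\left(1+\frac{P}{N_0+P_S\frac{P+N_0}{P+P_R+N_0}}\right)
$$

whenever the ratio inside the logarithm is at least 17. This is strictly below the cut-set bound.

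Some condition of this kind is necessary, since the rate of [1] can be suboptimal in strong noise (Proposition 5). Without a message link, evaluating the capacity for all parameters is equivalent to a limiting case of the Gaussian Z-interference problem (Corollary 2). Earlier work related to the proofs is discussed in Remarks 1, 3 and 4.

*Notation*: Logarithms are natural unless bits are specified, and $\mathcal C(x)=\frac12\log(1+x)$. The Euclidean norm is $|\cdot|$, and $\operatorname{Var}(V)=\mathbb E|V-\mathbb EV|^2$. The Fisher information of a vector with density $p$ is $J(V)=\mathbb E|\nabla\log p(V)|^2$. The quadratic Wasserstein distance is $d_2$.

## II. SYSTEM MODEL

At time $i$ the destination receives

$$
Y_i=X_i+X_{R,i}+S_i+Z_i, \tag{1}
$$

where $S_i\sim\mathcal N(0,P_S)$ and $Z_i\sim\mathcal N(0,N_0)$ are all independent. We assume $P,P_R,P_S,N_0>0$ and $0\le C_{SR}<\infty$.

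*Definition 1:* A code of length $n$ for a uniform message $W$ consists of:

1) a conferencing message $Q=Q(W)$ taking at most $e^{nC_{SR}}$ values;
2) a source codeword $X^n=X^n(W)$ with $\mathbb E|X^n|^2\le nP$;
3) relay inputs $X_{R,i}=f_i(Q,S^{i-1})$ with $\mathbb E|X_R^n|^2\le nP_R$;
4) a decoder that estimates $W$ from $Y^n$.

The capacity $C$ is the supremum of the rates attainable with vanishing average error probability.

This is the Gaussian model of [1] with $C_{RS}=0$. The conferencing alphabets in [1] may vary with time, so the whole conferencing message may be sent at the start.

The achievable rate of [1, Prop. 1 and Sec. V], proved in [2], is

$$
R_{\rm NNC}=\sup\min\left\{\begin{array}{l}
I(X;Y|X_R,\hat S,Q)+C_{SR},\\
I(X,X_R,\hat S;Y)-I(\hat S;S|X_R,Q),\\
I(X,X_R,\hat S;Y|Q)+C_{SR}-I(\hat S;S|X_R,Q)
\end{array}\right\}. \tag{2}
$$

The supremum is over laws $p(s)p(q)p(x|q)p(x_R|q)p(\hat s|s,x_R,q)$ meeting the power constraints. Take jointly Gaussian inputs with conditional variances $P'$ and $P_R'$ given $Q$. Let $\hat S$ be a Gaussian observation of $S$ with residual variance $D$. This gives the achievable rate

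$$
R^G=\max\min\left\{\begin{array}{l}
C_{SR}+\mathcal C\!\left(\dfrac{P'}{D+N_0}\right),\\[2mm]
\dfrac12\log\dfrac{\Sigma D}{(D+N_0)P_S},\\[2mm]
C_{SR}+\dfrac12\log\dfrac{\Sigma' D}{(D+N_0)P_S}
\end{array}\right\}, \tag{3}
$$

where the maximum is over $0\le P'\le P$, $0\le P_R'\le P_R$ and $0<D\le P_S$, and

$$
\Sigma'=P'+P_R'+P_S+N_0,\qquad
\Sigma=\Sigma'+\Big(\sqrt{P-P'}+\sqrt{P_R-P_R'}\Big)^2 .
$$

We use three standard facts; see, e.g., [22]. Let $V\in\mathbb R^n$ have finite second moment, let $G$ be an independent standard normal vector, and let $V_t=V+\sqrt t\,G$ have density $p_t$.

- **(F1)** Stam's inequality: $n/J(V_t)-t$ is nonnegative and nondecreasing in $t\ge0$.
- **(F2)** De Bruijn's identity: $h(V_t)-h(V)=\frac12\int_0^tJ(V_u)\,du$ if $h(V)$ is finite. This is the case when $J(V)<\infty$.
- **(F3)** For $t>0$, $-\nabla\log p_t(V_t)=\mathbb E[G|V_t]/\sqrt t$ and $\nabla^2\log p_t\succeq-I/t$.

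## III. ACHIEVABLE SCHEME AND GENERAL CAPACITY FORMULA

In this section, we show that the relay can make $X_R+S$ imitate a prescribed vector. Call a pair $(Q,U)$, with $Q$ finite-valued and $U\in\mathbb R^k$, *admissible* if

$$
\mathbb E|U|^2\le k(P_S+P_R),\qquad h(U|Q)\ge\frac k2\log(2\pi eP_S). \tag{4}
$$

The obstacle is that, given its past, $X_{R,i}+S_i$ is always a shifted Gaussian variable. A general target has no such structure. We first show that it acquires this structure, approximately, in suitable coordinates.

### A. Coordinates with Gaussian Innovations

Fix an admissible pair. A *basis* $b$ consists of an integer $m$ and an orthogonal matrix $\mathbf O$ of order $n=km$. Let $(Q^m,U^m)$ consist of $m$ independent copies of the pair, and define

$$
F=\mathbf OU^m,\qquad \hat F_i=\mathbb E[F_i|Q^m,F^{i-1}],\qquad \xi_i=F_i-\hat F_i .
$$

Let $\kappa_i$ be the conditional law of $\xi_i$ given $(Q^m,F^{i-1})$. Put

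$$
v(b)=\frac1n\sum_{i=1}^n\mathbb E\xi_i^2,\qquad v_*=\inf_b v(b).
$$

*Lemma 1:* We have $v_*\ge P_S$. For every $\epsilon>0$ there is a basis with

$$
\frac1n\sum_{i=1}^n\mathbb E\,d_2^2\big(\kappa_i,\mathcal N(0,v_*)\big)\le\epsilon .
$$

*Proof:* The chain rule, the maximum entropy bound and Jensen's inequality give

$$
m\,h(U|Q)=\sum_i h(F_i|Q^m,F^{i-1})\le\frac n2\log\big(2\pi e\,v(b)\big).
$$

Hence $v_*\ge P_S$. The second claim takes three steps.

*Step 1: Improving a basis.* Let $\alpha=3/5$ and $\beta=4/5$. Let $\mathcal M$ be the Polish space of centered laws on $\mathbb R$ with finite variance, under the metric $d_2$. For independent $\xi\sim\kappa$ and $\tilde\xi\sim\tilde\kappa$, define

$$
\delta(\kappa,\tilde\kappa)=\sup_{t\in\mathbb R}\left|\mathbb E\left[(\beta\xi-\alpha\tilde\xi)\,e^{\mathrm it(\alpha\xi+\beta\tilde\xi)}\right]\right|^2 .
$$

As a supremum of continuous functions, $\delta$ is lower semicontinuous on $\mathcal M^2$. By the Cauchy–Schwarz inequality,

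$$
\delta(\kappa,\tilde\kappa)\le\mathbb E\Big[\big(\mathbb E[\beta\xi-\alpha\tilde\xi\mid\alpha\xi+\beta\tilde\xi]\big)^2\Big]. \tag{5}
$$

Let $\Pi_b$ be the law on $\mathcal M$ of $\kappa_i$ with $i$ chosen uniformly. We claim that

$$
v_*\le v(b)-\frac12\iint\delta\;d\Pi_b\,d\Pi_b . \tag{6}
$$

Take $2L$ independent copies $F^{(l)},\tilde F^{(l)}$, $1\le l\le L$, each with its own copy of $Q^m$, where $L\ge n$. List their coordinates in rounds. Round $r$ contains all $F_i^{(l)}$ and $\tilde F_i^{(l)}$ with $l+i=r$. It contains at most one coordinate of each copy, and the earlier rounds contain exactly the preceding coordinates of that copy. Thus, given the earlier rounds and all copies of $Q^m$, the coordinates in a round are independent, and their centered laws are the corresponding $\kappa_i$.

There are $L-n+1$ rounds in which every index $i$ occurs. Fix a permutation $\pi$ of $\{1,\dots,n\}$. In each such round and for each $i$, replace the pair

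$$
(x,\tilde x)=\big(F_i^{(r-i)},\tilde F_{\pi(i)}^{(r-\pi(i))}\big)
$$

by $\alpha x+\beta\tilde x$ followed by $\beta x-\alpha\tilde x$. The resulting list defines a basis of order $2Ln$.

The information available at the end of each round is unchanged. The rotation preserves the sum of the two conditional variances of a pair. In addition, the second member can now be predicted from the first. By (5), this lowers the total prediction error by at least $\mathbb E\delta(\kappa_i,\tilde\kappa_{\pi(i)})$, where the two random laws are independent. Therefore

$$
v_*\le v(b)-\frac{L-n+1}{2Ln}\sum_{i=1}^n\mathbb E\delta(\kappa_i,\tilde\kappa_{\pi(i)}).
$$

Letting $L\to\infty$ and averaging over $\pi$ proves (6).

*Step 2: Compactness.* Given $\eta>0$, write $U-\mathbb EU=U'+U''$, with both terms centered, $|U'|\le c_\eta$ and $\mathbb E|U''|^2\le\eta^2$. The rows of $\mathbf O$ have unit norm. Hence $F_i-\mathbb EF_i$ is the sum of a variable with fourth moment at most $3c_\eta^4$ and a variable with second moment at most $\eta^2$. Subtracting conditional expectations at most doubles the corresponding norms. It follows that the variables $\xi_i^2$, over all bases and indices, are uniformly integrable. So are their conditional expectations, which are the variances of the $\kappa_i$.

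By the de la Vallée Poussin criterion, $\sup_{b,i}\mathbb E\Phi(\xi_i^2)<\infty$ for some nonnegative superlinear $\Phi$. The sets $\{\kappa:\int\Phi(x^2)\,d\kappa\le c\}$ are relatively compact in $\mathcal M$ [25, Prop. 7.1.5]. By Markov's inequality, the family $\{\Pi_b\}$ is therefore tight.

Choose bases $b_j$ such that $v(b_j)\to v_*$ and $\Pi_{b_j}$ converges weakly to some $\Pi$. By (6) and lower semicontinuity, $\delta=0$ almost everywhere under $\Pi\otimes\Pi$. By uniform integrability, the mean variance under $\Pi$ is $v_*$.

*Step 3: Identifying the limit.* Almost every pair satisfies $\delta(\kappa,\tilde\kappa)=\delta(\tilde\kappa,\kappa)=0$. Fix such a pair, with characteristic functions $\varphi,\tilde\varphi$. Let $t_0\in(0,\infty]$ be the first positive zero of $\varphi\tilde\varphi$. On $(0,t_0)$ define

$$
g(t)=-\frac{\varphi'(t)}{t\varphi(t)},\qquad \tilde g(t)=-\frac{\tilde\varphi'(t)}{t\tilde\varphi(t)} .
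$$

As $t\downarrow0$, these tend to the variances of $\kappa$ and $\tilde\kappa$. The condition $\delta(\kappa,\tilde\kappa)=0$ reads

$$
\beta\varphi'(\alpha t)\tilde\varphi(\beta t)=\alpha\varphi(\alpha t)\tilde\varphi'(\beta t)\quad\text{for all }t.
$$

It gives $\tilde g(t)=g(3t/4)$ on $(0,t_0)$. The reversed condition gives $g(t)=\tilde g(3t/4)$. Iterating shows that $g$ and $\tilde g$ equal the same constant $w$. Thus $\varphi(t)=\tilde\varphi(t)=e^{-wt^2/2}$ on $[0,t_0)$, and continuity forces $t_0=\infty$.

Two independent samples from $\Pi$ are therefore almost surely the same Gaussian law. So $\Pi$ is the point mass at $\mathcal N(0,v_*)$. Weak convergence and uniform integrability of the variances give $\int d_2^2(\kappa,\mathcal N(0,v_*))\,d\Pi_{b_j}\to0$. ∎

*Remark 1:* For Gaussian vectors, equalizing the innovation variances by a rotation is the geometric mean decomposition [10]. Lemma 1 is a non-Gaussian counterpart. The schedule in Step 1 is Foschini's diagonal layering [11], and pairwise combining with successive prediction is the basic step of polarization [12]. Step 3 is a regression characterization of the kind collected in [13]. Rotating two copies of an optimizer to prove Gaussianity is also the method of [14]. □

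### B. Achievable Scheme: Interference Shaping

*Proposition 1:* Let $(Q,U)$ be admissible and let $\epsilon>0$. There exist $m$, an orthogonal matrix $\mathbf O$ of order $n=km$, and relay maps $X_{R,i}=f_i(Q^m,S^{i-1},\Theta)$, where $\Theta$ is independent local randomness, with the following property. When $Q^m$ is i.i.d. and independent of $S^n$, there is a function $U^m$ of $(Q^m,S^n,\Theta)$ such that $(Q^m,U^m)$ consists of $m$ independent copies of $(Q,U)$, and

$$
\mathbb E|X_R^n|^2\le nP_R,\qquad \mathbb E|X_R^n+S^n-\mathbf OU^m|^2\le n\epsilon . \tag{7}
$$

*Proof:* Take the basis of Lemma 1. Let the $\Theta_i$ be i.i.d. $\mathcal N(0,v_*-P_S)$, so that $S_i+\Theta_i\sim\mathcal N(0,v_*)$.

The relay maintains an internal sequence $F$. At time $i$ it computes $\hat F_i$ and $\kappa_i$ from $(Q^m,F^{i-1})$ and sends

$$
X_{R,i}=\hat F_i+\Theta_i .
$$

After observing $S_i$, it applies to $S_i+\Theta_i$ the nondecreasing map that transports $\mathcal N(0,v_*)$ to $\kappa_i$. It calls the result $\xi_i$ and sets $F_i=\hat F_i+\xi_i$.

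By induction, $(Q^m,F)$ has exactly the law used in Lemma 1, so approximation errors do not propagate. Put $U^m=\mathbf O^{\mathsf T}F$. The error in coordinate $i$ is $S_i+\Theta_i-\xi_i$. The monotone coupling is optimal on the line, so this error has mean square $\mathbb E\,d_2^2(\kappa_i,\mathcal N(0,v_*))$. This proves the second inequality in (7). For the first,

$$
\mathbb E|X_R^n|^2=\mathbb E|F|^2-nv(b)+n(v_*-P_S)\le nP_R,
$$

by (4) and $v(b)\ge v_*$. ∎

### C. Capacity Formula

The receiver noise makes the error in (7) harmless. The next lemma is a form of the Wasserstein continuity of entropy due to Polyanskiy and Wu [15].

*Lemma 2:* Let $A,B\in\mathbb R^n$ be square integrable with $\mathbb E|A-B|^2\le n\epsilon$. Let $Z\sim\mathcal N(0,N_0I)$ be independent of $(A,B,K)$. Then

$$
|h(A+Z|K)-h(B+Z|K)|\le n\,\omega(\epsilon),\qquad \omega(\epsilon)=\sqrt{\frac{\epsilon}{N_0}}+\frac{\epsilon}{2N_0}.
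$$

*Proof:* Let $\ell$ be the negative logarithm of the conditional density of $A+Z$ given $K$. By (F3), $\nabla^2\ell\preceq I/N_0$ and $\mathbb E|\nabla\ell(A+Z)|^2\le n/N_0$. Hence

$$
h(B+Z|K)\le\mathbb E\ell(B+Z)\le h(A+Z|K)+\mathbb E[\nabla\ell(A+Z)\cdot(B-A)]+\frac{n\epsilon}{2N_0}.
$$

Apply the Cauchy–Schwarz inequality, and then exchange $A$ and $B$. ∎

*Proposition 2:* For all parameter values, the capacity of the channel of Definition 1 is

$$
C=\sup_{k\ge1}\ \sup\ \frac1k\min\big\{I(X;Y|Q)+kC_{SR},\ I(Q,X;Y)\big\}. \tag{8}
$$

Here $Y=X+U+Z$ with independent $Z\sim\mathcal N(0,N_0I_k)$. The inner supremum is over Markov chains $X-Q-U$ with $(Q,U)$ admissible and $\mathbb E|X|^2\le kP$. If $C_{SR}=0$, then $Q$ may be taken constant.

*Proof:* For the converse, take a code and put $U=X_R^n+S^n$. Then $X^n-Q-U$ is a Markov chain. Since $S_i$ is independent of $(Q,X_{R,i})$, we have $\mathbb E|U|^2\le n(P_S+P_R)$. The pairs $(Q,U^{i-1})$ and $(Q,S^{i-1})$ determine each other, so

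$$
h(U|Q)=\sum_i h(S_i|Q,S^{i-1})=\frac n2\log(2\pi eP_S). \tag{9}
$$

Moreover,

$$
I(W;Y^n)\le I(Q,X^n;Y^n)\le nC_{SR}+I(X^n;Y^n|Q). \tag{10}
$$

Fano's inequality gives the converse with $k=n$. When $C_{SR}=0$, the variable $Q$ here is constant.

For achievability, fix $(Q,X,U)$ and apply Proposition 1. Draw $X^m$ componentwise given $Q^m$, independently of $(S^n,\Theta)$, and let the source send $\mathbf OX^m$. Compare the true output with $\mathbf O(X^m+U^m)+Z^n$. By rotational invariance of the noise, the two mutual informations for the latter output are $mI(X;Y|Q)$ and $mI(Q,X;Y)$. By Lemma 2, those for the true output are smaller by at most $2n\omega(\epsilon)$.

Repeating the relay strategy over independent blocks creates a memoryless channel with input $(Q^m,X^m)$. Use ordinary superposition coding with input costs on this channel. The cloud center is a sequence of $Q^m$ symbols, and its index is sent over the link. Decoding succeeds if the satellite rate is below the conditional mutual information and the total rate is below the unconditional one. Thus the minimum in (8) is achieved to within $2\omega(\epsilon)$. Finally, the relay can generate all its local randomness from one extra state sample at the start, so its maps can be deterministic. ∎

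*Remark 2:* Formula (8) is multi-letter, but no time ordering remains in it. The relay may be treated as if it chose the law of the interference, subject only to (4). In particular, it can give the interference a colored spectrum, the structure of a codebook, or both. □

## IV. UPPER BOUND AND CAPACITY AT HIGH RATES

In this section, we obtain a single-letter converse. The main step is an inequality for arbitrary additive noise.

### A. An Inequality for Additive Noise

*Proposition 3:* Let $X,V\in\mathbb R^n$ be independent and square integrable, with $\operatorname{Var}(X)\le nP$ and $J(V)\le n/\Delta$. If $P\ge17\Delta$, then

$$
I(X;X+V)\le n\,\mathcal C(P/\Delta). \tag{11}
$$

Equality holds for $X\sim\mathcal N(0,PI)$ and $V\sim\mathcal N(0,\Delta I)$.

*Proof:* By scaling and centering, assume $\Delta=1$ and $\mathbb EX=0$. Put

$$
T=1+P\ge18,\qquad s=\frac37,\qquad \sigma=1+\frac1s=\frac{10}3,\qquad \tau=4\sigma .
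$$

These constants satisfy

$$
\tau+\frac2s=18,\qquad \frac1{1+s}-\frac2\sigma=\frac1{10}. \tag{12}
$$

We must show that $h(X+V)\le h(V)+\frac n2\log T$. The maximum entropy bound cannot be applied directly, because $V$ may consist of distant clusters. We construct a coarse description $B$ of the cluster center and apply that bound to $X+V-B$.

*Step 1: The deficit.* With $V_t=V+\sqrt t\,G$, define

$$
\psi(t)=n(1+t)-(1+t)^2J(V_t).
$$

By (F1) and $J(V)\le n$, the function $x(t)=n/J(V_t)-1-t$ is nonnegative and nondecreasing. Since $\psi(t)=n(1+t)x(t)/(1+t+x(t))$, the same is true of $\psi$. By (F2),

$$
h(V_t)=h(V)+\frac n2\log(1+t)-\frac12\int_0^t\frac{\psi(u)}{(1+u)^2}\,du. \tag{13}
$$

Write $\psi_s=\psi(s)$ and $J_s=J(V_s)$.

*Step 2: Estimating the center.* Define

$$
A=V+\sqrt s\,G,\qquad A'=V-G/\sqrt s,\qquad \rho=-\nabla\log p_s(A),
$$

$$
\gamma(a)=a+(1+s)\nabla\log p_s(a),\qquad \Gamma=\gamma(A)=A-(1+s)\rho .
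$$

By (F3), $\mathbb E[G|A]=\sqrt s\,\rho$. Consequently $\mathbb E|G-\sqrt s\rho|^2=n-sJ_s$ and $\mathbb E[\rho\cdot A]=n$. Since $A'-\Gamma=-\frac{1+s}{\sqrt s}(G-\sqrt s\rho)$,

$$
\mathbb E|A'-\Gamma|^2=n\sigma+\psi_s. \tag{14}
$$

Next, $h(G|A)=h(G)+h(V)-h(A)\ge\frac n2\log\frac{2\pi e}{1+s}$ by (13). Hence

$$
h(A'|\Gamma)\ge h(A'|A)=h(G|A)+n\log\frac{1+s}{\sqrt s}\ge\frac n2\log(2\pi e\sigma). \tag{15}
$$

The vector $A'$ has the law of $V_{1/s}$. Retaining only the interval $[s,1/s]$ in (13) gives

$$
h(A')\le h(V)+\frac n2\log\sigma-\frac{\psi_s}2\left(\frac1{1+s}-\frac1\sigma\right). \tag{16}
$$

Let $\phi_y$ be the density of $\mathcal N(y,\sigma I)$, and set

$$
r(a)=\int\sqrt{\phi_y(a)}\,P_\Gamma(dy),\qquad
\lambda(y)=\int e^{-|y-b|^2/(2\tau)}\,P_\Gamma(db).
$$

Since $\int\sqrt{\phi_y\phi_b}=e^{-|y-b|^2/(8\sigma)}$, we have $\int\sqrt{\phi_y}\,r=\lambda(y)$. Thus $\sqrt{\phi_y(a)}\,r(a)/\lambda(y)$ is a probability density in $a$. Also, $\sqrt{\phi_y(a)}/r(a)$ is a probability density in $y$ with respect to $P_\Gamma$. Nonnegativity of relative entropy gives

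$$
-h(A'|\Gamma)\ge\mathbb E\log\frac{\sqrt{\phi_\Gamma(A')}\,r(A')}{\lambda(\Gamma)},\qquad
I(\Gamma;A')\ge\mathbb E\log\frac{\sqrt{\phi_\Gamma(A')}}{r(A')} .
$$

All these terms are finite: $\log r$ and $\log\lambda$ are bounded above, and by Jensen's inequality they are bounded below by quadratics. Adding the two inequalities cancels $r$ and yields

$$
-\mathbb E\log\lambda(\Gamma)\le h(A')-2h(A'|\Gamma)+\frac n2\log(2\pi\sigma)+\frac{\mathbb E|A'-\Gamma|^2}{2\sigma}.
$$

Substituting (14)–(16) and using (12), we obtain

$$
-\mathbb E\log\lambda(\Gamma)\le h(V)-\frac n2\log(2\pi e)-\frac{\psi_s}{20}. \tag{17}
$$

*Step 3: The coarse description.* Given $(X,V,G)$, draw $B$ from the law

$$
P(db\mid\Gamma=y)=\frac{e^{-|y-b|^2/(2\tau)}}{\lambda(y)}\,P_\Gamma(db),
$$

and put $d=\mathbb E|B-\Gamma|^2$. The information $I(B;\Gamma)$ is at most the mean relative entropy of this law with respect to $P_\Gamma$. Therefore

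$$
0\le I(B;V)\le I(B;\Gamma)\le-\mathbb E\log\lambda(\Gamma)-\frac d{2\tau}. \tag{18}
$$

In particular, $d<\infty$.

The smooth map $\mu(y)=\mathbb E[B|\Gamma=y]$ has Jacobian $\operatorname{Cov}(B|\Gamma=y)/\tau\succeq0$. By (F3), the Jacobian of $\gamma$ is symmetric and at least $-I/s$. Hence $f=\mu\circ\gamma$ satisfies

$$
\operatorname{div}f(a)\ge-\frac1{s\tau}\operatorname{tr}\operatorname{Cov}(B|A=a),
$$

and the expectation of this trace is at most $d$.

Take smooth compactly supported cutoffs $0\le\chi_j\le1$ with $\chi_j\to1$ and $\|\nabla\chi_j\|_\infty\to0$. Integration by parts gives

$$
\mathbb E[\chi_j(A)\,\rho\cdot f(A)]=\mathbb E[\chi_j(A)\operatorname{div}f(A)+\nabla\chi_j(A)\cdot f(A)].
$$

Both $\rho$ and $f(A)=\mathbb E[B|A]$ are square integrable. Passing to the limit yields

$$
\mathbb E[\rho\cdot B]\ge-\frac d{s\tau}.
$$

Now $\mathbb E[V|A]=\Gamma+\rho$, and $V-A-B$ is a Markov chain. Also, $\mathbb E[\rho\cdot\Gamma]=n-(1+s)J_s$. It follows that

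$$
\begin{aligned}
\mathbb E|V-B|^2&=s(n-sJ_s)+\mathbb E|\rho+\Gamma-B|^2\\
&=n+\psi_s+d-2\mathbb E[\rho\cdot B]\\
&\le n+\psi_s+\frac{18d}\tau ,
\end{aligned} \tag{19}
$$

where the last line uses (12).

*Step 4: Conclusion.* The centered vector $X$ is independent of $(V,B)$. Bounding entropy by cross-entropy with $\mathcal N(0,TI)$, we get

$$
\begin{aligned}
h(X+V)&\le I(B;V)+h(X+V-B)\\
&\le I(B;V)+\frac n2\log(2\pi T)+\frac{nP+\mathbb E|V-B|^2}{2T}.
\end{aligned}
$$

By (17)–(19), the right side is at most

$$
h(V)+\frac n2\log T+\psi_s\left(\frac1{2T}-\frac1{20}\right)+\frac d{2\tau}\left(\frac{18}T-1\right).
$$

The last two terms are nonpositive because $T\ge18$. ∎

*Remark 3:* For white Gaussian $X$, inequality (11) holds at every power, by (F1)–(F2) or by Costa's inequality [16]. For log-concave $X$ and $P\ge\Delta$, Aras, Lee, Pananjady and Courtade [17] obtain the bound $n(1+\frac12\log(P/\Delta))$. Liu [18] isolated the scalar problem of maximizing $I(X;X+V)-\frac12J(V)$ under a power constraint on $X$. He showed that its Gaussian stationary point is unstable in one range of powers and locally optimal at larger powers. Proposition 3 places no condition on the shape of either law and holds in every dimension.

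Several ingredients of the proof have precedents. The pair $(A,A')$, which is independent in the extremal Gaussian case, is in the spirit of the smart genie of [19]. The estimate $\Gamma$ is a rescaled Föllmer drift, used in [21] to compare a law with Gaussian mixtures. The derivation of (17) adapts the Bhattacharyya bound for mixtures [20] to a conditional law that need not be Gaussian. □

### B. An Upper Bound

*Proposition 4:* For the channel of Definition 1,

$$
R^G\le C\le\max\{R^G,\ C_{SR}+\mathcal C(17)\}. \tag{20}
$$

In particular, $C=R^G$ whenever $R^G\ge C_{SR}+\mathcal C(17)$.

*Proof:* The lower bound is the result of [1] recalled in (3). For the upper bound, take any code, and put $U=X_R^n+S^n$ and $V=U+Z^n$. Define $P'$ and $P_R'$ by

$$
nP'=\mathbb E\operatorname{Var}(X^n|Q),\qquad nP_R'=\mathbb E\operatorname{Var}(X_R^n|Q).
$$

Given $Q$, the four terms in (1) are uncorrelated at each time, so $\mathbb E\operatorname{Var}(Y^n|Q)=n\Sigma'$. The conditional means of $X^n$ and $X_R^n$ have energies at most $n(P-P')$ and $n(P_R-P_R')$. Hence $\mathbb E|Y^n|^2\le n\Sigma$.

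To remove the conditioning, take one independent pair for each message $w$, with the law of $(X^n,U)$ given $Q=Q(w)$. Stack these pairs into vectors $\bar X,\bar U$ of dimension $\bar n$. Let $\bar V$ be $\bar U$ plus independent $\mathcal N(0,N_0I)$ noise. The vectors $\bar X$ and $\bar V$ are independent. Since $W$ is uniform, their entropies, variances and mutual informations per dimension equal the corresponding quantities of the code conditioned on $Q$. In particular, $h(\bar U)=\frac{\bar n}2\log(2\pi eP_S)$ by (9).

Define $D$ by

$$
\frac1n h(V|Q)=\frac1{\bar n}h(\bar V)=\frac12\log\left(2\pi eP_S\,\frac{D+N_0}D\right). \tag{21}
$$

The entropy power inequality and the finiteness of $h(\bar V)$ give $0<D\le P_S$.

Write $J(\bar V)=\bar n/(D'+N_0)$ with $D'\ge0$. By (F1), $J(\bar U+\sqrt t\,G)\ge\bar n/(D'+t)$ for $0<t\le N_0$. By (F2),

$$
\log\frac{D+N_0}D\ge\int_0^{N_0}\frac{dt}{D'+t}.
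$$

Thus $D'\ge D$, that is, $J(\bar V)\le\bar n/(D+N_0)$.

Apply Proposition 3 to $(\bar X,\bar V)$ with $\Delta=D+N_0$ and power bound $\max\{P',17\Delta\}$. This gives

$$
\frac1nI(X^n;Y^n|Q)\le\max\left\{\mathcal C\!\left(\frac{P'}{D+N_0}\right),\ \mathcal C(17)\right\}. \tag{22}
$$

Since $h(Y^n|Q,X^n)=h(V|Q)$, the maximum entropy bound and (21) also give

$$
\frac1nI(Q,X^n;Y^n)\le\frac12\log\frac{\Sigma D}{(D+N_0)P_S},\qquad
\frac1nI(X^n;Y^n|Q)\le\frac12\log\frac{\Sigma' D}{(D+N_0)P_S}.
$$

Combine these bounds with (10). If $P'\ge17(D+N_0)$, then $\frac1nI(W;Y^n)$ is at most each of the three terms in (3), and hence at most $R^G$. Otherwise it is at most $C_{SR}+\mathcal C(17)$. Fano's inequality completes the proof. ∎

## V. SPECIAL CASE: NO CONFERENCING

Throughout this section, $C_{SR}=0$. The relay then knows nothing about the message.

### A. Capacity in Closed Form

*Corollary 1:* Let $C_{SR}=0$ and $D^*=P_S(P+N_0)/(P+P_R+N_0)$. If $P\ge17(N_0+D^*)$, then

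$$
C=\mathcal C\left(\frac P{N_0+D^*}\right). \tag{23}
$$

*Proof:* The second term in (3) is at least the third, so it is best to take $P'=P$ and $P_R'=P_R$. The first term decreases in $D$ and the third increases. They meet at $D^*$. Apply Proposition 4. ∎

As $N_0\to0$, the right side of (23) tends to the noiseless capacity $\mathcal C((P+P_R)/P_S)$ found in [1]. For $N_0>0$ it can be written as

$$
\frac12\log\frac{(P+P_R+P_S+N_0)(P+N_0)}{(P_S+N_0)(P+N_0)+N_0P_R}.
$$

It is therefore strictly below both cut-set terms, $\mathcal C(P/N_0)$ and $\mathcal C((P+P_R)/(P_S+N_0))$.

*Example 1:* Let $P=39$, $P_R=160$, $P_S=5$ and $N_0=1$. Then $D^*=1$, and the capacity is $2.179$ bits. Ignoring the state information gives $1.453$ bits. The cut-set bound with independent inputs is $2.547$ bits.

### B. Relation to the Z-Interference Channel

Consider the state-free Z-interference channel

$$
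Y_1=X_1+Z_1,\qquad Y=X+X_1+Z,
$$

with independent noises $Z_1\sim\mathcal N(0,\nu)$ and $Z\sim\mathcal N(0,N_0)$. The powers of $X_1$ and $X$ are $P_S+P_R$ and $P$. For $0<\nu<P_S$, let $C_Z(\nu)$ be the largest rate from $X$ to $Y$ in the capacity region when the rate from $X_1$ to $Y_1$ is $\frac12\log(P_S/\nu)$.

*Corollary 2:* If $C_{SR}=0$, then $C\le C_Z(\nu)\le C+O(\sqrt\nu)$ as $\nu\to0$.

*Proof:* Take $(X,U)$ feasible in (8) with constant $Q$, and use $X_1=U$ on blocks of length $k$. Then

$$
I(X_1;Y_1)\ge h(U)-h(Z_1)\ge\frac k2\log(P_S/\nu).
$$

Treating interference as noise gives $C_Z(\nu)\ge C$.

Conversely, Fano's inequality for the interference channel provides, for large $n$, independent inputs with

$$
h(X_1^n+Z_1^n)\ge\frac n2\log\big(2\pi e(P_S-\nu)\big),\qquad I(X^n;Y^n)\ge n(C_Z(\nu)-\nu).
$$

Put $U=\sqrt{P_S/(P_S-\nu)}\,(X_1^n+Z_1^n)$. This vector is admissible for a relay power $\tilde P_R=P_R+O(\nu)$, and $\mathbb E|U-X_1^n|^2=O(n\nu)$. By Proposition 2 and Lemma 2, the capacity at relay power $\tilde P_R$ is at least $C_Z(\nu)-O(\sqrt\nu)$. Operating for a fraction $P_R/\tilde P_R$ of the time restores the power constraint at a rate cost of $O(\nu)$. ∎

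As $\nu\to0$, the rate of the interfering user lies $\mathcal C(P_R/P_S)$ below its own capacity. So a relay with outdated state information is worth exactly as much as a cooperative interferer of power $P_S+P_R$ that gives up this much rate.

### C. Strong Noise

Let $R_0=\mathcal C(P/(P_S+N_0))$ be the rate obtained by ignoring the state information. Let $\theta>1$ solve $\theta+1/\theta=2(1+P_R/P_S)$.

*Proposition 5:* Let $C_{SR}=0$, and fix $P,P_R,P_S$ with $P<2P_S(1-1/\theta)$. As $N_0\to\infty$,

$$
R_{\rm NNC}-R_0=o(N_0^{-2}),\qquad
\liminf N_0^2(C-R_0)\ge\frac P4\left(2P_S\Big(1-\frac1\theta\Big)-P\right)>0 .
$$

In particular, $C>R_{\rm NNC}$ for all large $N_0$, even though (2) allows time sharing and non-Gaussian laws.

*Proof:* In (8), take $k=2$, $U\sim\mathcal N(0,\operatorname{diag}(P_S/\theta,P_S\theta))$ and $X\sim\mathcal N(0,\operatorname{diag}(2P,0))$. Then

$$
C\ge\frac12\,\mathcal C\left(\frac{2P}{N_0+P_S/\theta}\right). \tag{24}
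$$

Expanding (24) and $R_0$ in powers of $1/N_0$ proves the second claim.

For the first claim, note that $R_{\rm NNC}\ge R_0$. Take any law in (2) that gives a rate $R\ge0$, and put $K=(Q,X_R,\hat S)$. All estimates below are uniform over such laws. The second term in (2) implies

$$
I(S;K)=I(\hat S;S|X_R,Q)\le\mathcal C\left(\frac{2P+2P_R+P_S}{N_0}\right)\to0 .
$$

For $0\le u\le1/N_0$, let $M_u=\operatorname{Var}(S\mid K,\sqrt u\,S+G)$, with $G$ an independent standard normal variable. The maximum entropy bound gives

$$
\frac12\mathbb E\left[\frac{M_u}{P_S}-1-\log\frac{M_u}{P_S}\right]\le I(S;K,\sqrt u\,S+G)\le I(S;K)+\frac{P_S}{2N_0}.
$$

Thus $M_u\to P_S$ in probability, uniformly in $u$. Since $\mathbb EM_u^4\le\mathbb ES^8$, we also have $\mathbb EM_u^2\to P_S^2$ uniformly, and $\bar M:=\mathbb EM_0\to P_S$.

By [23], the function $u\mapsto I(S;\sqrt u\,S+G|K)$ has first derivative $\frac12\mathbb EM_u$ and second derivative $-\frac12\mathbb EM_u^2$. Therefore

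$$
I(S;S+Z|K)=\frac{\bar M}{2N_0}-\frac{P_S^2+o(1)}{4N_0^2}.
$$

Given $K$, the variables $X$ and $S$ are independent. The first term in (2) now gives

$$
R\le\mathcal C\left(\frac{P+\bar M}{N_0}\right)-I(S;S+Z|K)
=\frac P{2N_0}-\frac{P^2+2PP_S+o(1)}{4N_0^2}=R_0+o(N_0^{-2}).
$$

∎

*Remark 4:* The rate (24) has a simple implementation. The relay is silent in the first of two slots and sends $\sqrt{2P_R/P_S}\,S_1$ in the second. The source signals along the eigenvector with the weaker interference. The destination never decodes a description of the state. Two-slot linear relaying was used for the ordinary Gaussian relay channel in [9], and the unequal spectrum corresponds to Costa's noisebergs [24]. The condition of Proposition 5 holds for $P=P_R=P_S=1$, the values used in the numerical section of [1]. □

## VI. CONCLUDING REMARKS

We have studied the noisy Gaussian relay channel of [1] without its relay-to-source link. Strictly causal state information lets the relay reshape the interference, subject only to an entropy constraint and a power constraint. When the rate (3) exceeds the message link capacity by at least $\frac12\log_218$ bits, describing the state to the destination makes optimal use of this freedom, and (3) is the capacity. In strong noise, shaping the spectrum can be strictly better.

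Three questions are left open. Proposition 5 shows that the constant 17 cannot be replaced by zero, but we do not know its best value. Below the threshold, our general formula remains multi-letter. Finally, our converses do not cover a relay-to-source link, which allows the source signal to depend on the state.

## REFERENCES

[1] M. Li, O. Simeone and A. Yener, "Message and state cooperation in a relay channel when the relay has strictly causal state information," *Proc. Information Theory and Applications Workshop*, 2011.

[2] M. Li, O. Simeone and A. Yener, "Message and state cooperation in a relay channel when only the relay knows the state," arXiv:1102.0768, 2011.

[3] A. Lapidoth and Y. Steinberg, "The multiple-access channel with causal side information: Common state," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] A. Lapidoth and Y. Steinberg, "A note on multiple-access channels with strictly-causal state information," arXiv:1106.0380, 2011.

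[5] M. Li, O. Simeone and A. Yener, "Multiple access channels with states causally known at transmitters," arXiv:1011.6639, 2010.

[6] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[7] R. Duan, Y. Liang, A. Khisti and S. Shamai, "Parallel Gaussian networks with a common state-cognitive helper," arXiv:1404.6472, 2014.

[8] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[9] A. El Gamal, M. Mohseni and S. Zahedi, "Bounds on capacity and minimum energy-per-bit for AWGN relay channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[10] Y. Jiang, W. W. Hager and J. Li, "The geometric mean decomposition," *Linear Algebra Appl.*, vol. 396, 2005.

[11] G. J. Foschini, "Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas," *Bell Labs Tech. J.*, vol. 1, 1996.

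[12] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[13] A. M. Kagan, Yu. V. Linnik and C. R. Rao, *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[14] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[15] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[16] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[17] E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade, "A family of Bayesian Cramér-Rao bounds, and consequences for log-concave priors," arXiv:1902.08582, 2019.

[18] J. Liu, "Stability of the Gaussian stationary point in the Han-Kobayashi region for Z-interference channels," arXiv:2209.00163, 2022.

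[19] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[20] A. Kolchinsky and B. D. Tracey, "Estimating mixture entropy with pairwise distances," *Entropy*, vol. 19, 2017.

[21] R. Eldan, J. Lehec and Y. Shenfeld, "Stability of the logarithmic Sobolev inequality via the Föllmer process," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 56, 2020.

[22] O. Rioul, "Information theoretic proofs of entropy power inequalities," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[23] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[24] M. H. M. Costa, "Noisebergs in Z Gaussian interference channels," *Proc. Information Theory and Applications Workshop*, 2011.

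[25] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
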